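# Optimal Estimation of Sparse Covariance Matrices with Missing Data and Signal-Dependent Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

In the noisy model of Wang and Ye, signal and noise are linear images of the same sub-Gaussian vector, so they may be correlated. We determine what this costs when the columns of the covariance matrix lie in a weak $l_q$ ball of radius $s$, $0\le q<1$, and the noise covariance is at most $\eta^2I$. Assume the usual high-dimensional growth conditions, pairwise sample sizes comparable to $n$, and $s\eta^{2-2q}\le1$. Then the minimax root mean squared error in the $l_w$ operator norm, $1\le w\le2$, has order
$$s\left(\frac{\log p}{n}\right)^{(1-q)/2}+s^{1/\min(w,\,2-q)}\,\eta^{(2-2q)/(2-q)},$$
except that the second term has an extra factor $(\log s)^{1/w}$ when $w=2-q<2$. The lower bound holds for Gaussian data with known noise covariance. For $q>0$ and $w>1$, the rate can be polynomially larger than the sum of the noise-free rate and the largest diameter of an identified set. A linear program attains the rate. Hard thresholding with an enlarged threshold attains it for $w=1$, but loses a power of $s$ in the noise term for $1<w\le2$.

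**Keywords:** Sparse Covariance Matrix, Missing Data, Signal-Dependent Noise, Minimax Lower Bound, Expander Graph

## 1. Introduction

Large covariance matrices often have to be estimated from incomplete and inexact measurements. If the measurement error is independent of the signal and has a known covariance, that covariance can be subtracted. If the error is correlated with the signal, an unknown cross-covariance remains. This paper asks how much of its effect sparsity can remove.

Bickel and Levina [1] analysed thresholding for sparse covariance matrices. Cai and Zhou [2] [3] obtained the minimax rate $s(\log p/n)^{(1-q)/2}$, which in their regime is the same for all $l_w$ operator norms. Cai and Zhang [4] treated missing data, replacing $n$ by the smallest pairwise sample size. Wang and Ye [5] added noise generated from the same latent vector as the signal, and stated that the $l_1$ rate is unchanged. That statement needs a restriction on the noise level, and we find the sharp one.

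The closest results on perturbed data come from robust statistics. Chen, Gao and Ren [6] studied Huber contamination, and Liu and Loh [7] studied Wasserstein contamination. Their lower bounds are the maximum of the noise-free rate and a two-point modulus of continuity, and their sparse class confines the off-diagonal entries to one small submatrix. In sparse principal component analysis, d'Orsi et al. [8] showed that thresholding is fragile under perturbations, and Kumar et al. [9] built a counterexample to thresholding from regular expanders. Lower bounds that are polynomial in the dimension despite sparsity are known under privacy constraints [10].

We obtain the minimax rate in the model of [5] for every $l_w$ norm, under the growth conditions of [2], when pairwise sample sizes are comparable to $n$ and $s\eta^{2-2q}\le1$ (Theorem 4). The last condition only excludes cases where consistent estimation is impossible. The rate depends on $w$ and changes form at $w=2-q$.

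For $q>0$ and $w>1$, pairs of observationally equivalent models do not give the correct lower bound. We use instead the familiar fact that a sparse expander is spectrally close to a dense matrix of rank one. Small correlated noise can turn the first into the second, whose signs cannot be learned from a high-dimensional sample. To obtain the exact logarithm at $w=2-q$, we build expanders at many scales simultaneously, using a theorem of Marcus, Spielman and Srivastava [11].

Section 2 fixes notation. Section 3 gives the model, the estimator and the matching bounds. Section 4 compares them with the risk of hard thresholding. Section 5 lists the remaining questions.

## 2. Theoretical Basis

Write $\|A\|_w$ for the operator norm of $A$ on $l_w$, and let $1/w+1/w'=1$. Thus $\|A\|_1$ and $\|A\|_\infty$ are the largest absolute column and row sums. Since $\|A^T\|_w=\|A\|_{w'}$ and covariance matrices are symmetric, it suffices to treat $1\le w\le2$.

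Hölder's inequality gives the Schur test: for entrywise nonnegative $P$ and $P'$,
$$|A_{ij}|\le P_{ij}^{1/w}(P'_{ij})^{1/w'}\ \text{ for all }i,j\quad\Longrightarrow\quad\|A\|_w\le\|P\|_1^{1/w}\|P'\|_\infty^{1/w'}.\tag{1}$$

Let $F_1,\dots,F_n$ be independent copies of $F\in\mathbb R^p$, $p\ge2$. The coordinate $F_{ik}$ is observed when $S_{ik}=1$, where $S\in\{0,1\}^{p\times n}$ is fixed. A random pattern independent of the data is handled by conditioning. Put
$$n_{ij}=\sum_kS_{ik}S_{jk},\qquad n_0=\min_{i,j}n_{ij}.$$
The generalized sample covariance $Y=(y_{ij})$ of [4] is
$$y_{ij}=\frac1{n_{ij}}\sum_k(F_{ik}-\bar F_i)(F_{jk}-\bar F_j)S_{ik}S_{jk},\qquad\bar F_i=\frac1{n_{ii}}\sum_kF_{ik}S_{ik}.$$

The *risk* of an estimator $\hat\Sigma$ is $(\mathbb E\|\hat\Sigma-\Sigma\|_w^2)^{1/2}$. Positive constants $c,C$, and those implicit in $\asymp$, depend only on $w$ and on the fixed parameters $q,\tau,\nu,M$ introduced below.

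## 3. Covariance Matrix Estimation

Throughout, $0\le q<1$, $s\ge4$ and $0<\eta\le1$. Let $\mathcal G_q(s)$ be the set of covariance matrices with $\max_i\sigma_{ii}\le1$ and
$$\#\{i:|\sigma_{ij}|\ge x\}\le sx^{-q}\qquad\text{for all }j\text{ and }x>0.$$
This is the class $\mathcal G_q(\rho,c_{n,p})$ of [5] with $\rho=1$ and $c_{n,p}=s$. Integrating over $0<x\le1$ gives
$$\|\Sigma\|_2\le\|\Sigma\|_1\le L:=s/(1-q).$$

### 3.1. Noisy Model

As in Assumption 2 of [5], let
$$F=X+\varepsilon,\qquad X=\Gamma Z+\mu,\qquad\varepsilon=\Gamma^\varepsilon Z,\qquad\Sigma=\Gamma\Gamma^T.$$
The coordinates of $Z$ are i.i.d. with mean 0 and variance 1, and $\mathbb Ee^{xZ_i}\le e^{\tau x^2/2}$ for all real $x$, where $\tau\ge1$.

Let $\mathcal P(\eta)$ consist of these models with $\Sigma\in\mathcal G_q(s)$ and $\operatorname{Cov}(\varepsilon)\preceq\eta^2I$. Let $\mathcal P_0(\eta)$ be the submodel with $Z\sim N(0,I_{3p})$, $\mu=0$ and $\Gamma^\varepsilon=\eta[I_p,0]$. In the submodel, even the matrix $\Gamma^\varepsilon$ is known. Denote the two minimax risks by $R_w(S)$ and $R_w^0(S)$, so that $R_w^0(S)\le R_w(S)$.

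For $h\ge1$ put $a_h=(\eta^2/h)^{1/(2-q)}$, and let $\alpha=a_1^{1-q}=\eta^{(2-2q)/(2-q)}$. Define
$$\Phi_w=\begin{cases}(s\log s)^{1/w}\,\alpha,&w=2-q\text{ and }q>0,\\ s^{1/\min(w,\,2-q)}\,\alpha,&\text{otherwise.}\end{cases}$$
Then $\Phi_w\ge\Phi_2\ge\sqrt s\,\eta$, and $\Phi_2\le1$ is equivalent to $s\eta^{2-2q}\le1$.

The covariance of $F$ is
$$\Sigma_F=\Sigma+B+B^T,\qquad B=(b_{ij})=(\Gamma+\tfrac12\Gamma^\varepsilon)(\Gamma^\varepsilon)^T.$$
The rows of $\Gamma$ have length at most 1, $\|\Gamma\|_2\le\sqrt L$, and $\|\Gamma^\varepsilon\|_2\le\eta$. Hence
$$\|B\|_2\le2\sqrt L\,\eta,\qquad\sum_jb_{ij}^2\le4\eta^2,\qquad\sum_ib_{ij}^2\le4L\eta^2.\tag{2}$$

### 3.2. Upper Bound for Sparse Covariance Estimation

Suppose $\log p\le n_0$, and write $e_{ij}=y_{ij}-(\Sigma_F)_{ij}$. The diagonal entries of $\Sigma_F$ are at most 4. Lemma 2.1 of [4], applied to $F=(\Gamma+\Gamma^\varepsilon)Z+\mu$, therefore gives
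$$P(|e_{ij}|>x)\le C\exp\{-cn_0\min(x,x^2)\},\qquad x>0.$$

Put $\bar p=\max(p,n_0)$ and $\lambda=\gamma\sqrt{\log\bar p/n_0}$. For a large constant $\gamma=\gamma(\tau)\ge4$, a union bound shows that the event
$$\mathcal E=\{\max_{i,j}|e_{ij}|\le\lambda/4\}$$
has probability at least $1-\bar p^{-8}$. The same tail bound gives $\mathbb E\max_{i,j}|e_{ij}|^4\le C$.

If an estimator satisfies $|\hat\sigma_{ij}|\le|y_{ij}|$ for all $i,j$, its error is at most $p(5+\max|e_{ij}|)$. The Cauchy–Schwarz inequality then gives
$$\mathbb E\big[\|\hat\Sigma-\Sigma\|_w^2\,1_{\mathcal E^c}\big]\le C\bar p^{-2}\le C\lambda^2.\tag{3}$$

Our estimator divides each large entry of $Y$ among $\Sigma$, $B$ and $B^T$. When $|y_{ij}|<\lambda$, set $\theta_{ij}=\phi_{ij}=0$. For the remaining pairs, choose $\phi_{ij}\ge0$ with $\theta_{ij}=1-\phi_{ij}-\phi_{ji}\ge0$ so that, in every row and column,
$$\sum_i\theta_{ij}1\{|y_{ij}|\ge x\}\le4sx^{-q}\quad(x>0),\qquad\sum_j\phi_{ij}y_{ij}^2\le64\eta^2,\qquad\sum_i\phi_{ij}y_{ij}^2\le64L\eta^2.\tag{4}$$
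In column $j$, the first condition need only be checked at the values $x=|y_{ij}|$. Thus (4) is a linear program with $O(p^2)$ variables and constraints. Take its lexicographically smallest solution and define
$$\hat\Sigma^{\rm lp}=(\theta_{ij}y_{ij}).$$
If there is no solution, set $\hat\Sigma^{\rm lp}=0$.

**Lemma 1.** On $\mathcal E$, the system (4) has a solution.

**Proof:** If $|y_{ij}|\ge\lambda$, one of $|\sigma_{ij}|,|b_{ij}|,|b_{ji}|$ is at least $|y_{ij}|/4$. If $|\sigma_{ij}|$ is, put $\phi_{ij}=\phi_{ji}=0$. Otherwise put $\phi_{ij}=u_{ij}/(u_{ij}+u_{ji})$, where $u_{ij}=1\{|b_{ij}|\ge|y_{ij}|/4\}$. Then
$$\theta_{ij}1\{|y_{ij}|\ge x\}\le1\{|\sigma_{ij}|\ge x/4\},\qquad\phi_{ij}y_{ij}^2\le16b_{ij}^2.$$
The definition of $\mathcal G_q(s)$ and (2) now give (4). ∎

**Theorem 1.** For every pattern with $\log p\le n_0$, the risk of $\hat\Sigma^{\rm lp}$ over $\mathcal P(\eta)$ is at most $C(s\lambda^{1-q}+\Phi_w)$.

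**Proof:** By (3), it suffices to work on $\mathcal E$. Define the symmetric matrices
$$G_{ij}(x)=\theta_{ij}1\{|y_{ij}-\sigma_{ij}|>x\}+(1-\theta_{ij})1\{|\sigma_{ij}|>x\}.$$
Then $|\hat\sigma^{\rm lp}_{ij}-\sigma_{ij}|\le\int_0^\infty G_{ij}(x)\,dx$. Also
$$G_{ij}(x)\le1\{|\sigma_{ij}|>x/2\}+\theta_{ij}1\{|y_{ij}|>x/2\},$$
so all row and column sums of $G(x)$ are at most $10sx^{-q}$. By (1), the range $x<2\lambda$ contributes at most $Cs\lambda^{1-q}$ to the error.

For $x\ge2\lambda$, put
$$Q_{ij}(x)=1\{|b_{ij}|\ge x/8\}+\phi_{ij}1\{|y_{ij}|\ge x/2\}.$$
We claim that $G_{ij}\le Q_{ij}+Q_{ji}$. If $|y_{ij}-\sigma_{ij}|>x/2$, then $|b_{ij}|+|b_{ji}|\ge x/4$, so the right side is at least 1. Otherwise $G_{ij}>0$ forces $|y_{ij}|>x/2\ge\lambda$, and then $G_{ij}=\phi_{ij}+\phi_{ji}$. This proves the claim.

Let $H(x)$ be the entrywise minimum of $G(x)$ and $Q(x)$. Then $G\le H+H^T$ entrywise. By (2) and (4), the column sums of $H(x)$ are at most $Ck(x)$ and its row sums are at most $Cr(x)$, where
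$$k(x)=s\min(x^{-q},\eta^2x^{-2}),\qquad r(x)=\min(sx^{-q},\eta^2x^{-2})\le k(x).$$
Put $f_w=k^{1/w}r^{1/w'}$. By (1),
$$\|H(x)\|_w\le Cf_w(x),\qquad\|H(x)^T\|_w\le Cf_2(x)\le Cf_w(x).\tag{5}$$
Explicitly,
$$f_w(x)=\begin{cases}sx^{-q},&x\le a_s,\\ s^{1/w}\eta^{2/w'}x^{(2-q)/w-2},&a_s\le x\le a_1,\\ s^{1/w}\eta^2x^{-2},&x\ge a_1.\end{cases}$$
Here $a_sf_w(a_s)=s^{1/(2-q)}\alpha$ and $a_1f_w(a_1)=s^{1/w}\alpha$. The integrals over the two outer ranges are therefore at most $C\Phi_w$. If $w\ne2-q$, the middle exponent is not $-1$, so the middle integral is also at most $C\Phi_w$, and the theorem follows.

Now let $w=2-q$. It remains to bound $K=\int_{\mathcal I}H(x)\,dx$ and $K^T$, where $\mathcal I=[a_s,a_1]\cap[2\lambda,\infty)$. Put $P'=\int_{\mathcal I}xH(x)\,dx$. Then
$$\|P'\|_\infty\le\max_i\sum_j(32b_{ij}^2+2\phi_{ij}y_{ij}^2)\le256\eta^2.$$

If $q>0$, put $P=\int_{\mathcal I}x^{q-1}H(x)\,dx$, so that $\|P\|_1\le10s\log s$. Since $(q-1)/w+1/w'=0$, Hölder's inequality gives $K_{ij}\le P_{ij}^{1/w}(P'_{ij})^{1/w'}$. By (1),
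$$\|K\|_w\le C(s\log s)^{1/w}\eta^{2/w'}=C\Phi_w.$$
Since $2\ne2-q$, (5) also gives $\|K^T\|_w\le C\int f_2\le C\Phi_2$.

If $q=0$, then $w=2$. Put $P_{ij}=\theta_{ij}+1\{\sigma_{ij}\ne0\}$. Then $\|P\|_1\le5s$ and $H_{ij}(x)\le P_{ij}$, so
$$K_{ij}^2=2\int_{\mathcal I}H_{ij}(x)\int_{\mathcal I\cap(0,x)}H_{ij}(z)\,dz\,dx\le2P_{ij}P'_{ij}.$$
By (1), $\|K\|_2=\|K^T\|_2\le C\sqrt s\,\eta$. ∎

### 3.3. Lower Bound for Sparse Covariance Estimation

We use three known results.

**Lemma 2** ([11], Theorem 1.4). Let $z_i$ be finitely many independent, finitely supported random vectors with $\sum_i\mathbb Ez_iz_i^T\preceq I$ and $\mathbb E\|z_i\|_2^2\le\epsilon$. Then $\|\sum_iz_iz_i^T\|_2\le(1+\sqrt\epsilon)^2$ with positive probability.

The original statement assumes that the sum of expectations equals $I$. Adding short deterministic vectors gives the version above.

**Lemma 3** (Assouad; see [12], Theorem 2.12). Suppose the laws $P_v$, $v\in\{\pm1\}^N$, have Kullback divergence at most $1/2$ whenever their indices differ in one coordinate. Then every estimator of $v$ has maximal expected Hamming error at least $N/4$.

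**Lemma 4** ([2], Theorem 2 and the family (20) in its proof). Let $\nu>1$, $1<n^\nu\le p$ and $3\le s'\le Mn^{(1-q)/2}(\log p)^{-(3-q)/2}$. There is a finite family of covariance matrices with unit diagonal and $\max_j\sum_{i\ne j}|\sigma_{ij}|^q\le s'$ over which the minimax spectral risk, based on $n$ complete $N(0,\Sigma)$ observations, is at least $cs'(\log p/n)^{(1-q)/2}$.

Our constructions share the following form. Let $g=\lfloor s/2\rfloor$ and $gm+N\le p$. For an $N\times m$ matrix $A$ with $\|A\|_2\le1/2$, define
$$V_A=AU+(I-AA^T)^{1/2}\xi,\qquad X_A=W+2^{-1/2}(U\otimes\mathbf 1_g,\ V_A,\ \zeta).$$
Here $U,\xi,\zeta$ are standard Gaussian vectors of dimensions $m$, $N$ and $p-gm-N$, the vector $W$ is $N(0,I_p/2)$, and all four are independent. Write $\Sigma(A)=\operatorname{Cov}(X_A)$. It has unit diagonal, and its entry between the $j$th coordinate of $V_A$ and each of the $g$ copies of $U_i$ is $A_{ji}/2$.

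Call such an $A$ *admissible* if, for every $0<x\le1$, each row has at most $x^{-q}$ entries of modulus at least $x$, and each column has at most $gx^{-q}$. A column of $\Sigma(A)$ then has at most $g+gx^{-q}\le sx^{-q}$ such entries, so $\Sigma(A)\in\mathcal G_q(s)$.

**Lemma 5.** Let $A$ be admissible, $\|A'\|_2\le1/2$ and $\|A-A'\|_2\le\eta$. Then some model in $\mathcal P_0(\eta)$ has signal covariance $\Sigma(A)$ and $F\sim N(0,\Sigma(A'))$.

**Proof:** For symmetric $P,P'\succeq\frac34I$, the standard square-root bound is $\|P^{1/2}-P'^{1/2}\|_2\le\|P-P'\|_2/\sqrt3$. Since $\|AA^T-A'A'^T\|_2\le\eta$, it follows that $\operatorname{Cov}(V_{A'}-V_A)\preceq2\eta^2I$. Thus
$$D:=\operatorname{Cov}(X_{A'}-X_A)\preceq\eta^2I,$$
and $X_{A'}-X_A$ is independent of $W$.

We now make the noise exactly white. Put $O=(1-\eta^2)I+D$, so that $0\preceq O\preceq I$. With an independent copy $\tilde W$ of $W$, let
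$$W'=OW+(I-O^2)^{1/2}\tilde W,\qquad F=X_{A'}-W+W'.$$
The vector $W'$ has the law of $W$, so $F\sim N(0,\Sigma(A'))$. Moreover $\operatorname{Cov}(W'-W)=I-O$. Hence $\varepsilon=F-X_A$ has covariance $D+I-O=\eta^2I$.

All these variables are linear in a standard Gaussian vector $Z\in\mathbb R^{3p}$. The rows of $\Gamma^\varepsilon/\eta$ are orthonormal, so a rotation of $Z$ gives $\Gamma^\varepsilon=\eta[I_p,0]$. ∎

We first measure the failure of identifiability. Let $D_w$ be the supremum of $\|\Sigma-\Sigma'\|_w$ over pairs of models in $\mathcal P(\eta)$ that give $F$ the same law. Put
$$\Delta_w=s^{1/w}a_1^{1-q/w}.$$
In particular, $\Delta_1=\Phi_1$ and $\Delta_2=\sqrt s\,\eta$.

**Theorem 2.** We always have $D_w\le C\Delta_w$. If $p\ge sa_1^{-q}$, or if $w=2$ and $p\ge s$, then $D_w\ge c\Delta_w$, and $R_w^0(S)\ge c\Delta_w$ for every $n$ and $S$.

**Proof:** For a pair with the same law of $F$, (2) gives $\|\Sigma-\Sigma'\|_2\le8\sqrt L\,\eta$. Together with sparsity, this shows that each column of $\Sigma-\Sigma'$ has at most $Ck(x)$ entries of modulus at least $x$, with $k$ as in the proof of Theorem 1. Integration gives $\|\Sigma-\Sigma'\|_1\le Cs\alpha$. By Riesz–Thorin interpolation,
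$$\|\Sigma-\Sigma'\|_w\le C(s\alpha)^{2/w-1}(\sqrt s\,\eta)^{2-2/w}=C\Delta_w.$$

Conversely, take $N=1$, $m=\lfloor a_1^{-q}\rfloor$, and all entries of $A$ equal to $a_1/2$. This matrix is admissible and $\|A\|_2\le\eta/2$. By Lemma 5, both $\Sigma(A)$ and $\Sigma(0)$ are compatible with $F\sim N(0,\Sigma(0))$. One column of their difference has $l_w$ norm $(gm)^{1/w}a_1/4\ge c\Delta_w$. The triangle inequality gives the risk bound. For $w=2$ one may instead take $m=N=1$ and $A=\eta/2$. ∎

For fixed $\eta$ and $s$, Theorem 2 rules out consistency. Theorem 1 of [5] therefore cannot hold without a condition on the noise. Inequality (5) of that paper centres $y_{ij}$ at $\sigma_{ij}$, whereas $y_{ij}$ concentrates at $(\Sigma_F)_{ij}$.

To go beyond $\Delta_w$, we need expanders at several scales whose errors do not accumulate.

**Lemma 6.** Let $q>0$, let $\mathcal H\subset\{1,2,4,\dots\}$ be finite and nonempty, and let $N_0$ be a positive multiple of every $h\in\mathcal H$. Put $d_h=\lceil\beta a_h^{-q}\rceil$, where $\beta\ge1$ is a sufficiently large constant depending only on $q$. There are $N\in[N_0/2,N_0]$ and nonnegative integer matrices $T_h$ of size $N\times(N_0/h)$ such that:

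1) The column sums of $T_h$ are at most $hd_h$, and its row sums lie in $[d_h/2,3d_h/2]$.

2) The horizontal concatenations $T=[a_hT_h]_{h\in\mathcal H}$ and $\bar T=[a_h(hd_h/N_0)\mathbf 1\mathbf 1^T]_{h\in\mathcal H}$ satisfy $\|T-\bar T\|_2^2\le12\beta\eta^2$.

**Proof:** Start with $N_0$ rows. Independently, let each column of $T_h$ be a sum of $hd_h$ independent, uniformly chosen standard basis vectors. Then $\mathbb ET=\bar T$.

Since $a_h^2hd_h\le2\beta\eta^2$, each column $z$ of $T-\bar T$ satisfies
$$\mathbb E\|z\|_2^2\le2\beta\eta^2,\qquad\mathbb Ezz^T\preceq2\beta\eta^2I/N_0.$$
There are at most $2N_0$ columns. Lemma 2, applied to the vectors $z/\sqrt{4\beta\eta^2}$ with $\epsilon=1/2$, gives a realization satisfying 2).

For this realization,
$$\|T_h\mathbf 1-d_h\mathbf 1\|_2^2\le\frac{N_0}{h}\cdot\frac{12\beta\eta^2}{a_h^2}\le12N_0d_h.$$
So at most $48N_0/d_h\le48N_0\beta^{-1}h^{-q/(2-q)}$ rows violate 1) at scale $h$. For large $\beta$, these bounds sum to at most $N_0/2$. Delete all such rows from every matrix. This increases neither the spectral norm nor the column sums. ∎

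**Theorem 3.** Suppose $p\ge s^2$ and $\Phi_2\le1$, and let $S$ be any pattern on $n$ samples.

1) If $n\Phi_2^2\le p$, then $R_w^0(S)\ge c\Phi_w$.

2) If $n\Phi_2^2\le sp$, then $R_2^0(S)\ge c\Phi_2$.

Both statements remain true for $\mathcal P_0(\eta)$ if $\Phi_2$ and $\Phi_w$ are evaluated throughout at a smaller noise level.

**Proof:** Our hypotheses are realized through Lemma 5, whose condition only weakens as $\eta$ grows. This gives the final assertion. For $q=0$ we have $\Phi_w=\Delta_w$, and Theorem 2 applies. Assume $q>0$.

*Construction.* For 1), let $\mathcal H$ contain all powers of two in $[1,g]$. For 2), let it contain only the largest of them. Put $h_0=\min\mathcal H$, and let $N_0$ be the largest power of two not exceeding $ph_0/(3g)$. Then $N_0\ge ph_0/(3s)$, and every $h\in\mathcal H$ divides $N_0$ because $p\ge s^2$.

Take $T$ and $\bar T$ from Lemma 6. They have $m\le2N_0/h_0$ columns, so $gm+N\le p$. For $v\in\{\pm1\}^N$ and a small constant $\delta>0$, set
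$$A_v=\delta\operatorname{diag}(v)T,\qquad\bar A_v=\delta\operatorname{diag}(v)\bar T.$$

*Admissibility.* Since $T_h$ has integer entries, the number of entries of modulus at least $x$ in a row of $A_v$ is at most
$$\sum_h3\beta a_h^{-q}\min(1,\delta a_h/x)\le C\delta^qx^{-q}.$$
For the last inequality, split the sum at $a_h=x/\delta$; both parts are geometric because $0<q<1$. In a column at scale $h$, the number is at most $hd_h(\delta a_h/x)^q\le2\beta\delta^qgx^{-q}$.

The rows of $\bar T$ are equal, and
$$\|\bar T\|_F^2\le\sum_hha_h^2d_h^2\le4\beta^2\alpha^2\sum_hh^{q/(2-q)}\le C\Phi_2^2/s.\tag{6}$$
For small $\delta$ we thus have $\|\bar A_v\|_2\le1/4$ and $\|A_v-\bar A_v\|_2\le\eta/4$, and $A_v$ is admissible. Lemma 5 gives a model with signal covariance $\Sigma(A_v)$ and $F\sim N(0,\Sigma(\bar A_v))$.

*Information.* The law of $F$ is obtained, by a randomization not depending on $v$, from $N(0,\Omega_v)$, where
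$$\Omega_v=\begin{pmatrix}I&\bar A_v^T\\ \bar A_v&I\end{pmatrix}.$$
These matrices have spectra in $[1/2,3/2]$, so the Gaussian Kullback divergence is at most $C\|\Omega_v-\Omega_{v'}\|_F^2$. Deleting observations cannot increase divergence. If $v$ and $v'$ differ in one coordinate, (6) therefore bounds the divergence between the observed samples by
$$C\delta^2\frac{n\Phi_2^2}{sN}\le C\delta^2\frac{n\Phi_2^2}{ph_0}.$$
In case 1), $h_0=1$, and in case 2), $h_0\ge s/8$. In both cases the divergence is at most $1/2$ for small $\delta$.

*Separation.* Let $J=\{j:v_j\ne v'_j\}$. Apply $\Sigma(A_v)-\Sigma(A_{v'})$ to the vector equal to $v_j1\{j\in J\}$ on the $V$ coordinates and zero elsewhere. This vector has $l_w$ norm at most $N_0^{1/w}$.

At each of the $g$ copies of $U_i$, the image equals $\delta\sum_{j\in J}T_{ji}$. By the lower bound on row sums, its average over the $N_0/h$ columns at scale $h$ is at least $\delta ha_h^{1-q}|J|/(2N_0)$. Jensen's inequality at each scale gives
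$$\|\Sigma(A_v)-\Sigma(A_{v'})\|_w\ge\frac{\delta|J|}{2N_0}\,\Psi,\qquad\Psi=\alpha\Big(g\sum_{h\in\mathcal H}h^{w/(2-q)-1}\Big)^{1/w}.\tag{7}$$

Given an estimator, let $\hat v$ index a nearest matrix $\Sigma(A_v)$. This replacement at most doubles the error. Lemma 3 and (7) yield $R_w^0(S)\ge\delta\Psi/32$.

In case 1), the sum in (7) has order $1$, $\log s$ or $s^{w/(2-q)-1}$ according as $w<2-q$, $w=2-q$ or $w>2-q$. Hence $\Psi\asymp\Phi_w$. In case 2), with $w=2$, its single term gives $\Psi\asymp\Phi_2$. ∎

We can now state the minimax rate.

**Theorem 4.** Fix $\nu>1$ and $M\ge1$. Suppose
$$p\ge n^\nu,\qquad n_0\ge n/M,\qquad s\le Mn^{(1-q)/2}(\log p)^{-(3-q)/2}.$$
For all sufficiently large $p$, if $\Phi_2\le1$ then
$$R_w(S)\asymp R_w^0(S)\asymp s\Big(\frac{\log p}{n_0}\Big)^{(1-q)/2}+\Phi_w.\tag{8}$$
If instead $\Phi_2>1$, then $R_w^0(S)\ge c$.

**Proof:** For large $p$, the assumptions and $s\ge4$ imply $\log p\le n_0$ and $s^2\le p$. Theorem 1 gives the upper bound, and Theorem 3 gives the lower bound $c\Phi_w$.

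The family in Lemma 4 with $s'=s-1$ lies in $\mathcal G_q(s)$. Adding independent noise and deleting entries cannot reduce its minimax risk. Replacing an estimator by a nearest member of this family in $l_w$ norm at most doubles the error, and $\|\cdot\|_2\le\|\cdot\|_w$ on symmetric matrices. This gives the first term of (8).

If $\Phi_2>1$, apply Theorem 3 at the smaller noise level where $\Phi_2=1$. ∎

In this regime, the $l_1$ rate stated in [5] is attainable exactly when
$$\eta=O\big((\log p/n_0)^{(2-q)/4}\big).$$

Also $\Phi_w/\Delta_w\ge a_1^{-q/w'}$, which diverges as $\eta\to0$ whenever $q>0$ and $w>1$. For example, take $q=1/2$, $w=2$, fixed $s$, $p=n^2$ and $\eta=n^{-1/4}$. The noise-free risk and $D_2$ both have order $n^{-1/4}$ up to logarithms, while the minimax risk has order $n^{-1/6}$.

For complete data and spectral loss, we can also describe how this gap closes as the sample grows.

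**Theorem 5.** Suppose the data are complete, $p\ge s^2$, and $s(\log\bar p/n)^{(1-q)/2}\le\Phi_2\le1$. Then
$$R_2(S)\asymp R_2^0(S)\asymp\min\Big\{\Phi_2,\ \sqrt s\,\eta+\sqrt{sp/n}\Big\}.$$

**Proof:** Theorem 2 gives the lower bound $c\sqrt s\,\eta$. Part 2) of Theorem 3, at a smaller noise level if necessary, gives $c\min(\Phi_2,\sqrt{sp/n})$. Together these prove the lower bound.

The assumptions imply $\log p\le n$, so Theorem 1 gives the upper bound $C\Phi_2$. It remains to treat $\sqrt{sp/n}<\Phi_2\le1$. Integrating the tail bound in [13, Theorem 9] shows that the sub-Gaussian sample covariance with known mean estimates $\Sigma_F$ with spectral risk at most
$$C\Big(\sqrt{\|\Sigma_F\|_2\operatorname{tr}(\Sigma_F)/n}+\operatorname{tr}(\Sigma_F)/n\Big).$$
Centring at the sample mean adds at most $Cp/n$. Since $\|\Sigma_F\|_2\le4L$ and $\operatorname{tr}\Sigma_F\le4p$, (2) shows that $Y$ estimates $\Sigma$ with risk at most $C(\sqrt s\,\eta+\sqrt{sp/n})$. ∎

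Thus, once the risk has fallen to order $\Phi_2$, more data give no improvement in order until $n$ reaches about $sp/\Phi_2^2$.

## 4. Comparative Analysis

We compare these rates with the hard thresholding estimator $\hat\Sigma^t=(y_{ij}1\{|y_{ij}|\ge t\})$, where $t$ is deterministic. The comparison is analytic and uses no simulation.

**Theorem 6.** Let $\log p\le n_0$ and $\lambda\le t\le1$. The maximal risk of $\hat\Sigma^t$ over $\mathcal P(\eta)$ is at most
$$C\big(st^{1-q}+s^{1/w}\eta^2/t\big).\tag{9}$$
If $p\ge s\max(t^{-q},\eta^2t^{-2})$, this order is attained over $\mathcal P_0(\eta)$.

**Proof:** By (3) and $P(\mathcal E)\ge1/2$, it suffices to work on $\mathcal E$.

Put $\tilde b_{ij}=|b_{ij}|1\{|b_{ij}|\ge t/4\}$. If $\tilde b_{ij}=\tilde b_{ji}=0$, then $|y_{ij}-\sigma_{ij}|\le3t/4$. Whether the entry is kept or deleted, its error is then at most $3\min(|\sigma_{ij}|,t)$. Otherwise its error is at most
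$$t+|y_{ij}-\sigma_{ij}|\le7(\tilde b_{ij}+\tilde b_{ji}).$$
We have $\sum_i\min(|\sigma_{ij}|,t)\le Lt^{1-q}$. By (2), the row and column sums of $(\tilde b_{ij})$ are at most $16\eta^2/t$ and $16L\eta^2/t$. Now (1) gives (9).

For the first term of the lower bound, use independent noise. Let $\Sigma$ have unit diagonal, off-diagonal entries $t/2$ within one block of size $k=\lfloor st^{-q}\rfloor$, and zeros elsewhere. All its off-diagonal entries are deleted, so the error is at least $\lfloor k/2\rfloor t/2\ge cst^{1-q}$. This also dominates the second term when $t>\eta/8$.

For $t\le\eta/8$, let $m=N=5^r$ be the largest power of five not exceeding $\eta^2/(64t^2)$. Index rows and columns by $\mathbb F_5^r$, and set
$$A_{uv}=5t\,1\{u\cdot v=0\}-t=t\sum_{j=1}^4e^{2\pi\mathrm ij(u\cdot v)/5}.$$
Each of the four character matrices has norm $\sqrt m$, so $\|A\|_2\le\eta/2$. Lemma 5 gives a model with signal covariance $\Sigma(0)$ and observed covariance $\Sigma(A)$.

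The observed covariances between the $U$ and $V$ coordinates equal $2t$ or $-t/2$. Thresholding keeps the former and deletes the latter. Every $u$ is orthogonal to at least $m/5$ vectors. Applying the error matrix to the indicator of the $V$ coordinates therefore shows that its norm is at least $g^{1/w}mt/5\ge cs^{1/w}\eta^2/t$. ∎

Under the assumptions for (8), the dimension condition in Theorem 6 holds for all $t\in[\lambda,1]$, because $t\ge p^{-1/2}$, $s\le\sqrt p$ and $s\eta^2\le1$. There are three consequences in that regime.

1) The threshold $t=\lambda$ used in [5] has maximal $l_1$ risk at least $cs\eta^2\sqrt{n_0/\log p}$. This bound increases with the sample size.

2) The enlarged threshold $t=\max(\lambda,\eta^{2/(2-q)})$ is rate-optimal for $w=1$.

3) For every $t$, (9) is at least $c\Theta_w$, where $\Theta_w=s^{(1+(1-q)/w)/(2-q)}\alpha$. For $1<w\le2$, this exceeds $\Phi_w$ by a power of $s$.

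**Table 1.** Orders of the terms caused by noise.

| $q$ | $w$ | Identification, $\Delta_w$ | Minimax, $\Phi_w$ | Hard thresholding, $\Theta_w$ |
|---|---|---|---|---|
| $0$ | $1$ | $s\eta$ | $s\eta$ | $s\eta$ |
| $0$ | $2$ | $s^{1/2}\eta$ | $s^{1/2}\eta$ | $s^{3/4}\eta$ |
| $1/2$ | $1$ | $s\eta^{2/3}$ | $s\eta^{2/3}$ | $s\eta^{2/3}$ |
| $1/2$ | $3/2$ | $s^{2/3}\eta^{8/9}$ | $(s\log s)^{2/3}\eta^{2/3}$ | $s^{8/9}\eta^{2/3}$ |
| $1/2$ | $2$ | $s^{1/2}\eta$ | $s^{2/3}\eta^{2/3}$ | $s^{5/6}\eta^{2/3}$ |

## 5. Summary and Outlook

Under the conditions for (8), noise that may be correlated with the signal adds a term of order $\Phi_w$ to the minimax risk, even when its covariance is known. For $l_1$ loss, or for exact sparsity, this term reflects only the failure of identifiability. For $q>0$ and $1<w\le2$ it can be much larger, because the noise can spread sparse structure over a dense direction.

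Three questions remain.

1) The linear program uses $q$, $s$ and $\eta$. We have not studied adaptation to them.

2) Theorems 1 and 3 allow unbalanced missingness patterns, but we prove sharpness of the sampling term only when $n_0\asymp n$.

3) Theorem 5 concerns complete data and spectral loss. The corresponding transition for $1<w<2$, or with missing data, is not determined here.
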